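# Random Linear Programs with Heavy-Tailed Coefficients: The Exact Cauchy Law, and the Critical Moment 2/3 in the Square Symmetric Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the linear program $\max\{\sum_k z_k : Az\le \mathbf 1,\ z\ge 0\}$ when its $m\times n$ coefficients carry independent, possibly heavy-tailed errors. Its optimum value is $1/v$ whenever the value $v$ of the matrix game $A$ is positive.

For i.i.d. Cauchy coefficients we find the distribution of $v$ for all $m$ and $n$: it is that of the $m$th smallest of $m+n-1$ coefficients. For $m=n$ and i.i.d. coefficients with any continuous symmetric distribution, we prove a self-normalized central limit theorem with no moment condition. If the center of symmetry is the only median, then $v$ converges to it in probability as soon as the absolute moment of order $2/3$ is finite. No smaller order suffices, because for symmetric $\alpha$-stable errors the deviation has size $n^{1/\alpha-3/2+o(1)}$.

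Finally, for unequal but bounded expectations, spread-out optimal solutions and comparable $m$ and $n$, we replace the fourth moments in Prékopa's law of large numbers by uniform integrability.

**Keywords:** Stochastic programming, random matrix game, law of large numbers, stable distribution, confidence interval.

**AMS Subject Classification:** 90C15, 91A05, 60F05, 60E07.

## 1 Preliminaries

Let $A=(a_{ik})$ be an $m\times n$ matrix of independent random variables, and let $\mu$ be the optimum value of the problem

$$
\begin{array}{l}
\max\{z_1+\cdots+z_n\}\\
\text{subject to}\\
a_{i1}z_1+\cdots+a_{in}z_n\le 1,\quad i=1,\dots,m,\\
z_1,\dots,z_n\ge 0 .
\end{array}\tag{1}
$$

The associated matrix game has the value

$$
v=v(A)=\min_x\max_i\,(Ax)_i=\max_y\min_k\,(A^Ty)_k, \tag{2}
$$

where $x$ and $y$ run through probability vectors. If $v>0$, then $\mu=1/v$, and optimal strategies $x,y$ give optimal solutions $\mu x,\mu y$ of (1) and its dual. If $v\le0$, then (1) is unbounded. We state the results in terms of $v$. Note that $v(-A^T)=-v(A)$, and that adding a constant to all entries adds it to $v$.

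Prékopa and Hou (2003) regard $a_{ik}=a^{(0)}_{ik}+\xi_{ik}$ as an estimate of an unknown number $a^{(0)}_{ik}$. They ask how much sampling is needed for $\mu$ to be close to the true optimum $\mu^{(0)}$. In place of the distribution of $\mu$ they use a bound, derived for normal errors.

Their starting point is a law of large numbers of Prékopa (1972); see also Kuhn and Quandt (1963), Kabe (1983), Cohen and Newman (1989). Suppose that the optimum values are finite, $\mu^{(0)}$ is bounded, and the centered errors have bounded fourth moments. Suppose also that, for a constant $L$ and optimal strategies $x^{(0)},y^{(0)}$ of the true game,

$$
1/L\le m/n\le L,\qquad x^{(0)}_k\le L/n,\qquad y^{(0)}_i\le L/m . \tag{3}
$$

Then $\mu-\mu^{(0)}\to0$ in probability. Thus a large linear program averages out its own errors. We ask how far this effect reaches, and what the distribution of the remaining error is.

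For i.i.d. continuous symmetric entries, Cover (1966) computed the probability that $v$ exceeds the center. He remarked that finding the distribution of $v$ is largely unsolved even in the simplest cases, a remark repeated by Cosson and Massoulié (2026). The latter show that square Gaussian games have fluctuations $O(1/n)$. A Gaussian limit on this scale, for symmetric entries of finite variance, is found in Zhou (2026). We claim nothing new for that case.

Our main results concern i.i.d. entries that need not have an expectation.

- Theorem 2.1 gives the exact distribution of $v$ for Cauchy entries and all $m,n$. We know of no earlier formula of this kind for a continuous distribution.
- Theorem 2.2 is a self-normalized central limit theorem for square games with any continuous symmetric distribution.
- Theorems 2.3 and 3.2 show that, for square games with symmetric errors having a unique median, the critical moment for the law of large numbers is $2/3$. So the optimum can be consistent even when the average of all $n^2$ coefficients diverges. The stable law of index exactly $2/3$ is left undecided.

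Section 4 returns to unequal expectations.

The main tool comes from the scenario approach of Campi and Garatti (2008, 2018) and Garatti and Campi (2022). They decompose a random program according to its support constraints, obtain moment equations, and compare the probability of violation with the number of support constraints. The new step is to do this for the rows and the columns at once, using that both supports have the same size.

We write $X_n=O_P(b_n)$ if $X_n/b_n$ is bounded in probability. We put $\|z\|_\alpha=(\sum|z_k|^\alpha)^{1/\alpha}$ and denote the Euclidean norm by $|\cdot|$. The following fact is classical (cf. Bohnenblust, Karlin and Shapley, 1950).

**Lemma 1.1.** *If the entries have continuous distribution functions, then with probability 1 the optimal strategies $x,y$ are unique and their supports have the same size.*

**Proof.** A nonzero polynomial in the entries is almost surely nonzero. Hence all square submatrices of $A$ are nonsingular, as are all square matrices obtained by bordering a submatrix with a row or a column of ones. A strategy with $s$ positive components therefore equalizes at most $s$ pure strategies of the opponent.

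For an optimal pair, complementary slackness now gives

$$
\#\operatorname{supp}y\le\#\{i:(Ax)_i=v\}\le\#\operatorname{supp}x\le\#\{k:(A^Ty)_k=v\}\le\#\operatorname{supp}y .
$$

Equality holds throughout. Fix $y$, with support $I$. Every optimal $x$ then has the support $J=\{k:(A^Ty)_k=v\}$ and solves the nonsingular system $A_{IJ}x_J=v\mathbf 1$. So $x$ is unique, and similarly $y$. □

## 2 Main Results

In this section the entries are i.i.d., with a distribution function $F$ that is continuous unless stated otherwise. For a fixed probability vector $p$, let $F_p$ be the distribution function of $\sum_k p_ka_k$, where the $a_k$ are independent with distribution $F$. It is continuous too.

Let $x,y$ be the optimal strategies and $R$ their common support size, and put

$$
U=F_x(v),\qquad W=1-F_y(v).
$$

Thus $U$ is the probability that $x$ satisfies a fresh row at level $v$, and $W$ is the corresponding probability for $y$ and a fresh column.

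**Lemma 2.1.** *There are finite measures $\nu_1,\nu_2,\dots$ on $[0,1]^2$, depending only on $F$, such that for all $m,n$ and $r\le\min(m,n)$,*

$$
P(R=r,\ U\in du,\ W\in dw)=q_{m,n}(r,u,w)\,\nu_r(du,dw), \tag{4}
$$

*where*

$$
q_{m,n}(r,u,w)=\binom mr\binom nr u^{m-r}w^{n-r}.
$$

**Proof.** Let $\nu_r$ be the distribution of $(U,W)$ in the $r\times r$ game, restricted to the event $R=r$. Fix sets $I,J$ of $r$ rows and $r$ columns. By Lemma 1.1, they are the optimal supports if and only if, up to a null event:

- the subgame $A_{IJ}$ has optimal strategies $x,y$ of full support, with value $v$;
- $\sum_{k\in J}a_{ik}x_k\le v$ for all $i\notin I$;
- $\sum_{i\in I}a_{ik}y_i\ge v$ for all $k\notin J$.

These inequalities involve disjoint sets of entries outside $A_{IJ}$. Given $A_{IJ}$, they therefore all hold with probability $U^{m-r}W^{n-r}$. Summing over $I,J$ proves (4). □

**Theorem 2.1.** *Let $F$ be a Cauchy distribution function with any center and scale, and let $m,n\ge1$. Then $F(v)$ has the beta distribution with parameters $m,n$. Equivalently,*

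$$
P(v\le t)=\sum_{j=m}^{m+n-1}\binom{m+n-1}{j}F(t)^j(1-F(t))^{m+n-1-j}. \tag{5}
$$

*Moreover, $R$ is independent of $v$, and*

$$
P(R=r)=\binom{m-1}{r-1}\binom nr\Big/\binom{m+n-1}{m}. \tag{6}
$$

**Proof.** A convex combination of i.i.d. Cauchy variables has the same Cauchy distribution. Hence $U=F(v)$ and $W=1-U$, and we may regard $\nu_r$ as a measure on $[0,1]$. The total mass in (4) is 1, so

$$
\sum_{r=1}^{\min(m,n)}\binom mr\binom nr\int u^{m-r}(1-u)^{n-r}\,\nu_r(du)=1,\qquad m,n\ge1. \tag{7}
$$

These equations determine the measures. Indeed, once $\nu_1,\dots,\nu_{n-1}$ are known, the equations with $m=n,n+1,\dots$ give all moments of $\nu_n$. A finite measure on $[0,1]$ is determined by its moments.

By Vandermonde's identity,

$$
\sum_r r\binom mr\binom nr=m\binom{m+n-1}{m}=\Big(\int_0^1u^{m-1}(1-u)^{n-1}du\Big)^{-1}.
$$

Thus the measures $r\,u^{r-1}(1-u)^{r-1}du$ solve (7), and they must be the $\nu_r$. Formula (4) becomes

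$$
P(R=r,\ F(v)\in du)=r\binom mr\binom nr\,u^{m-1}(1-u)^{n-1}du,
$$

which contains all the assertions. □

For other distributions we cannot solve for $\nu_r$, but we can compare (4) for different sizes. The next lemma is a version of the risk–complexity relation of Garatti and Campi (2022).

**Lemma 2.2.** *For every continuous $F$ and every positive integer $j$,*

$$
P\big(|m(1-U)-R|\ge2j\big)\le2e^{-j^2/(2m)},\qquad
P\big(|n(1-W)-R|\ge2j\big)\le2e^{-j^2/(2n)}.
$$

**Proof.** We prove the first inequality; the second has the same proof. We may assume $2j\le m$. Put $D=m-r$, and consider only points where $q_{m,n}>0$.

If $mu\ge D+2j$, then $D+j\le m$ and

$$
\frac{q_{m+j,n}}{q_{m,n}}=\prod_{h=1}^j\frac{(m+h)u}{D+h}\ge\Big(\frac{D+2j}{D+j}\Big)^j\ge\Big(1+\frac jm\Big)^j .
$$

If $D\ge mu+2j$, then

$$
\frac{q_{m-j,n}}{q_{m,n}}=\prod_{h=0}^{j-1}\frac{D-h}{(m-h)u}\ge\Big(\frac{mu+j}{mu}\Big)^j\ge\Big(1+\frac jm\Big)^j .
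$$

Both $q_{m+j,n}$ and $q_{m-j,n}$ have total mass 1 in (4). Hence each of the two events has probability at most $(1+j/m)^{-j}\le e^{-j^2/(2m)}$. □

**Theorem 2.2.** *Let $m=n\to\infty$, and let $F$ be continuous and symmetric about some point; it may depend on $n$. Then*

$$
T_n=\sqrt{2n}\,\big(F_x(v)+F_y(v)-1\big)
$$

*converges in distribution to a standard normal variable.*

**Proof.** We have $T_n=\sqrt{2n}(U-W)$. Fix a real $\lambda$, put $j=\lfloor\lambda\sqrt{n/2}\rfloor$, and define

$$
E_n=\big\{|U-\tfrac12|,\ |W-\tfrac12|,\ |R/n-\tfrac12|\ \text{are all at most } n^{-2/5}\big\}.
$$

Consider first the game of size $(n+j)\times(n-j)$. By Lemma 2.2, both $1-U$ and $1-W$ equal $R/n+O_P(n^{-1/2})$. So $U-W=O_P(n^{-1/2})$.

All the $F_p$ are symmetric about the same point. Therefore $U-\frac12$ and $\frac12-W$ cannot have opposite signs, and

$$
|U-W|=|U-\tfrac12|+|W-\tfrac12|. \tag{8}
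$$

It follows that the probability of $E_n$ in this game tends to 1. The case $\lambda=0$ gives the same for the $n\times n$ game.

Uniformly on $E_n$,

$$
\begin{aligned}
\log\frac{q_{n+j,n-j}}{q_{n,n}}(R,U,W)
&=j\log\frac UW+\sum_{h=1}^{|j|}\Big(\log\frac{n+h}{n-h+1}-\log\frac{n-R+h}{n-R-h+1}\Big)\\
&=2j(U-W)+\frac{j^2}{n}-\frac{j^2}{n-R}+o(1)\\
&=\lambda T_n-\frac{\lambda^2}2+o(1).
\end{aligned}
$$

By (4), the expectation of this likelihood ratio over $E_n$ in the $n\times n$ game equals the probability of $E_n$ in the other game. Hence

$$
E\big[e^{\lambda T_n}\mid E_n\big]\to e^{\lambda^2/2}
$$

for every real $\lambda$. Since $P(E_n)\to1$, the continuity theorem for moment generating functions completes the proof. □

**Theorem 2.3.** *Let $m=n\to\infty$ and $a_{ik}=a+\xi_{ik}$. Suppose that the $\xi_{ik}$ are independent copies of a symmetric variable $\xi$, not necessarily continuous, such that*

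*(a) $P(|\xi|<\varepsilon)>0$ for every $\varepsilon>0$;*

*(b) $t^{2/3}P(|\xi|>t)\to0$ as $t\to\infty$.*

*Then $v\to a$ in probability. If $a>0$, then $\mu\to1/a$ in probability. Condition (b) holds whenever $E|\xi|^{2/3}<\infty$.*

**Proof.** Let $a=0$. Adding independent uniform variables on $[-\eta,\eta]$ to the entries preserves the hypotheses and changes $v$ by at most $\eta$. So we may assume that $F$ is continuous.

Fix $\varepsilon>0$. For a probability vector $p\in\mathbb R^n$, put $S_p=\sum p_k\xi_k$, with independent copies $\xi_k$ of $\xi$. By (8), the inequality $|v|>3\varepsilon$ implies

$$
|U-W|\ge\tfrac12\inf_pP(|S_p|\le3\varepsilon).
$$

Since $U-W=O_P(n^{-1/2})$, it suffices to prove that

$$
\sqrt n\,\inf_pP(|S_p|\le3\varepsilon)\to\infty. \tag{9}
$$

Choose $t_0$ with $P(|\xi|\le t_0)\ge\frac12$, and put $\delta=\varepsilon^2/(2t_0^2)$. Write $S_p=S'+S''+Z$. Here $S'$ collects the terms with $p_k>\delta$, $S''$ the other terms with $|\xi_k|\le t_0$, and $Z$ the rest.

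The sum $S'$ is independent of $(S'',Z)$, and $P(|S'|\le\varepsilon)\ge P(|\xi|\le\varepsilon)^{1/\delta}>0$. Given the variables $\xi_k1\{|\xi_k|>t_0\}$, the sum $S''$ has mean 0 and variance at most $t_0^2\delta=\varepsilon^2/2$. By Chebyshev's inequality, then,

$$
P(|S_p|\le3\varepsilon)\ge c\,P(|Z|\le\varepsilon), \tag{10}
$$

where $c>0$ does not depend on $n$ or $p$.

Each term of $Z$ is symmetric and has an atom of mass at least $\frac12$ at 0. So $Z$ has a nonnegative characteristic function. The function $\tau(s)=(1-|s|/\varepsilon)_+$ has a nonnegative Fourier transform, whence $E\tau(Z-b)\le E\tau(Z)$ for every real $b$. Summing over $b\in\varepsilon\mathbb Z$ with $|b|\le M+\varepsilon$, we obtain

$$
P(|Z|\le M)\le(2M/\varepsilon+3)\,P(|Z|\le\varepsilon). \tag{11}
$$

Take $M=4E\big[|\xi|1\{|\xi|\le n^{3/2}\}\big]$. By (b), $M=o(\sqrt n)$. By (b) and Markov's inequality,

$$
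P(|Z|>M)\le nP(|\xi|>n^{3/2})+\tfrac14\le\tfrac12
$$

for large $n$. Now (10) and (11) give (9). □

## 3 The Case of Stable Errors

We show that $2/3$ cannot be lowered. Throughout this section $m=n$, and the entries are independent copies of a variable $\xi$ with characteristic function $e^{-|t|^\alpha}$, $0<\alpha\le2$. The density of $\xi$ is continuous and equals $f_\alpha=\Gamma(1+1/\alpha)/\pi$ at 0.

**Theorem 3.1.** *As $n\to\infty$,*

$$
\sqrt{2n}\,f_\alpha\,v\,\Big(\frac1{\|x\|_\alpha}+\frac1{\|y\|_\alpha}\Big) \tag{12}
$$

*converges in distribution to a standard normal variable. For every $\alpha$ we have $v=O_P(n^{1/\alpha-3/2})$. For $\alpha\ge1$ we also have $1/v=O_P(n^{3/2-1/\alpha})$.*

**Proof.** Here $F_p(t)=F(t/\|p\|_\alpha)$. By (8), both $v/\|x\|_\alpha$ and $v/\|y\|_\alpha$ tend to 0 in probability. Linearizing $F$ at 0 in Theorem 2.2 gives the first assertion.

A probability vector satisfies $\|p\|_\alpha\le n^{1/\alpha-1}$ if $\alpha\le1$, and the reverse inequality if $\alpha\ge1$. So it remains only to show that $\|x\|_\alpha=O_P(n^{1/\alpha-1})$ when $\alpha>1$.

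Let $H=\max\{\|As\|_1:\|s\|_\infty\le1\}$, and let $\sigma_i$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give

$$
EH\le\max_sE\|As\|_1+2E\max_s\sum_i\sigma_i(As)_i=3n^{1+1/\alpha}E|\xi|. \tag{13}
$$

For a fixed $z'$, the components of $Az'$ are independent copies of $\|z'\|_\alpha\xi$. By Hoeffding's inequality there is therefore $c=c(\alpha)>0$ such that

$$
P\Big(\sum_i\max\{(Az')_i,0\}<cn\Big)\le e^{-cn}\quad\text{whenever }\|z'\|_\alpha\ge\tfrac12 . \tag{14}
$$

Fix $0<\delta<\frac12$, and suppose that $\|x\|_\alpha>n^{1/\alpha-1}/\eta$. Round the components of $z=x/\|x\|_\alpha$ down to multiples of $\delta n^{-1/\alpha}$. The resulting vector $z'$ has $\|z'\|_\alpha\ge\frac12$.

The integer multipliers sum to at most $\eta n/\delta$. Hence there are at most $\binom{n+\lfloor\eta n/\delta\rfloor}{n}\le e^{cn/2}$ possible vectors $z'$, provided that $\eta=\eta(\delta)$ is small. By (13) and (14), except with probability $6\delta E|\xi|/c+e^{-cn/2}$, we then have

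$$
\sum_i\max\{(Az)_i,0\}\ge cn-\delta n^{-1/\alpha}H\ge cn/2 .
$$

This implies $v/\|x\|_\alpha\ge c/2$, an event whose probability tends to 0. Since $\delta$ is arbitrary, the proof is complete. □

For $\alpha<1$, a lower bound on $|v|$ requires a strategy that is spread out. We obtain one from the following lemma. (For delocalization in symmetric heavy-tailed matrices, by resolvent methods, see Aggarwal, Lopatto and Yau, 2021.)

**Lemma 3.1.** *Let $0<\alpha<1$. Let $c_1,\dots,c_r\in\mathbb R^{r-1}$ be independent, each with characteristic function*

$$
\exp\Big(-|t_0|^2-\sum_{i\ge1}|t_i|^\alpha\Big),
$$

*where $t=(t_0,t_1,\dots)$ is any splitting of the coordinates into blocks. Let $z\ne0$ satisfy $\sum z_kc_k=0$. Then for every $\varepsilon>0$,*

$$
P\big(\|z\|_1\le r^{1-1/\alpha+\varepsilon}\|z\|_\alpha\big)\to1\qquad(r\to\infty),
$$

*uniformly over the splittings.*

**Proof.** The $c_k$ have a density, so $z$ is almost surely unique up to a factor. Put

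$$
N(t)=\max\Big\{|t_0|,\ \Big(\sum_{i\ge1}|t_i|^\alpha\Big)^{1/\alpha}\Big\}.
$$

Fix a positive integer $d$. Constants $C$ depend only on $d$ and $\alpha$.

Condition on $c_{2d+2},\dots,c_r$. Their orthogonal complement has dimension $2d$. Among its bases $t^1,\dots,t^{2d}$ with $N(t^j)=1$, choose one with the largest absolute determinant. Cramer's rule and maximality give

$$
N\Big(\sum_j b_jt^j\Big)\ge\|b\|_\infty .
$$

The vectors $u_k=(\langle t^j,c_k\rangle)_{j\le2d}$, $k\le2d+1$, are conditionally i.i.d., and $\sum_{k\le2d+1}z_ku_k=0$. They satisfy $P(|u_k|>s)\le Cs^{-\alpha}$.

Their characteristic function at $b$ is at most $\exp(-\|b\|_\infty^\alpha)$ when $\|b\|_\infty\ge1$. By Fourier inversion, the orthogonal projection of $u_1$ on any fixed $d$-dimensional subspace has density at most $C$.

Choose such a subspace orthogonal to the $d$ longest of $u_2,\dots,u_{2d+1}$, without using $u_1$. Let $s\ge1$. Except with probability $Cs^{-\alpha d}$, the other $d$ vectors have length at most $s$, and the projection of $u_1$ has length at least $1/s$. Projecting the linear relation, we obtain

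$$
P\Big(|z_1|>ds^2\max_{2\le k\le2d+1}|z_k|\Big)\le Cs^{-\alpha d}. \tag{15}
$$

Let $M$ be the $\lceil r/2\rceil$th smallest of the $|z_k|$. Given $|z_1|>ds^2M$, exchangeability shows that $|z_2|,\dots,|z_{2d+1}|$ are all at most $M$ with probability at least $3^{-2d}$, for large $r$. So (15) implies

$$
P(|z_1|>ds^2M)\le Cs^{-\alpha d}.
$$

Take $s=r^{\varepsilon/4}$ and $d>4/(\alpha\varepsilon)$. By the union bound, $\|z\|_1\le d\,r^{1+\varepsilon/2}M$ with probability tending to 1. Since $\|z\|_\alpha\ge(r/2)^{1/\alpha}M$, the lemma follows. □

**Theorem 3.2.** *For every $0<\alpha\le2$,*

$$
\frac{\log|v|}{\log n}\to\frac1\alpha-\frac32\quad\text{in probability}.
$$

*In particular, $|v|\to\infty$ in probability when $\alpha<2/3$. Condition (b) of Theorem 2.3 therefore cannot be replaced by $E|\xi|^p<\infty$ for any $p<2/3$.*

**Proof.** By Theorem 3.1, only the lower bound for $\alpha<1$ is needed. The variables $v$ and $-v$ have the same distribution. So it is enough to prove, for $0<\varepsilon<\frac14$, that

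$$
\liminf_{n\to\infty}P\big(v\le-n^{1/\alpha-3/2-4\varepsilon}\big)\ge\tfrac12. \tag{16}
$$

We tighten each constraint of $Az\le0$ slightly, in a way that retains enough symmetry to compute the distribution of a solution. The averaging in Step 2 adapts the sign-symmetry arguments of Cover (1966) and Klivans and Swartz (2011) to rotations.

*Step 1: the tightened system.* Fix an integer $K>(9/\alpha+4)/\varepsilon$ and put $\theta=n^{-1/2-\varepsilon}$. Constants may depend on $K$ and $\alpha$.

Let $g_{ik}\in\mathbb R^K$ be independent with characteristic function $e^{-|t|^\alpha}$. Let $G_i$ be the matrix with columns $g_{i1},\dots,g_{in}$. With $\bar e=K^{-1/2}(1,\dots,1)^T$, we realize the entries as $a_{ik}=\langle\bar e,g_{ik}\rangle$.

Let $\Pi$ be the orthogonal projection on $\bar e^\perp$, and let $e_1,\dots,e_K$ be the standard basis. The vectors $w_l=\bar e+\theta\Pi e_l$ are linearly independent. Define

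$$
Q=\{u\in\mathbb R^K:\langle w_l,u\rangle\le0,\ l=1,\dots,K\}.
$$

The components of $\Pi u$ sum to zero, so the largest of them is at least $|\Pi u|/(2K)$. It follows that

$$
\langle\bar e,u\rangle\le-\theta|u|/(3K)\qquad(u\in Q). \tag{17}
$$

Let $\mathcal C=\{z\ge0:G_iz\in Q\text{ for all }i\}$. Call a nonzero $z\in\mathbb R^n$ *good* if

$$
\|z\|_1\le n^{1-1/\alpha+\varepsilon}\|z\|_\alpha
\quad\text{and}\quad
|G_iz|\ge n^{-\varepsilon}\|z\|_\alpha\ \text{ for all }i. \tag{18}
$$

By (17), a good $z\in\mathcal C$ satisfies

$$
(Az)_i\le-n^{1/\alpha-3/2-3\varepsilon}\|z\|_1/(3K)\qquad\text{for all }i.
$$

Thus (16) follows if $\mathcal C$ contains a good vector with probability at least $\frac12-o(1)$.

*Step 2: an exact formula.* For $T\subset\{1,\dots,K\}$, let $V_T$ be the span of the $w_l$, $l\in T$, and put

$$
\Lambda_T=\Big\{\sum_{l\in T}b_lw_l:\ b_l>0\Big\},\qquad
Q_T=\{u\in V_T^\perp:\ \langle w_l,u\rangle<0\text{ for }l\notin T\}.
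$$

Let $p(T)$ be the standard Gaussian measure of $\Lambda_T+Q_T$. It is the product of the normalized solid angles of $\Lambda_T$ in $V_T$ and of $Q_T$ in $V_T^\perp$. By the optimality conditions for projection on $Q$, the sets $\Lambda_T+Q_T$ partition $\mathbb R^K$ up to a null set. Hence $\sum_Tp(T)=1$.

A *pattern* is a list $\pi=(J,T_1,\dots,T_n)$ with $J\subset\{1,\dots,n\}$ and $T_i\subset\{1,\dots,K\}$. Call it *admissible* if

$$
\#J\ge n/3,\qquad \#J>\sum_i\#T_i,\qquad \#T_i\le2\ \text{ for all }i.
$$

Let $h\in\mathbb R^n$ be an independent standard Gaussian vector. For an admissible $\pi$, let $z^\pi$ be the orthogonal projection of $h$ on

$$
L_\pi=\{z:\ z_k=0\text{ for }k\notin J,\quad G_iz\perp V_{T_i}\text{ for all }i\}.
$$

The $G_i$ have a joint density, so the defining equations are almost surely in general position. There is then a unique representation

$$
h-z^\pi=\sum_iG_i^T\lambda_i-s,\qquad \lambda_i\in V_{T_i},\quad s_k=0\text{ for }k\in J.
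$$

Given the $G_i$, each of $z^\pi_k$ ($k\in J$), $s_k$ ($k\notin J$) and $\lambda_i$ ($T_i\ne\emptyset$) is a nonzero linear function of $h$. So they are almost surely nonzero. The same holds for $G_iz^\pi$, because the component of $G_i$ in $V_{T_i}^\perp$ has a conditional density given $h$ and the defining equations.

Let $E_\pi$ be the event that

$$
z^\pi_k>0\ (k\in J),\qquad s_k>0\ (k\notin J),\qquad \lambda_i\in\Lambda_{T_i},\ \ G_iz^\pi\in Q_{T_i}\ (i=1,\dots,n).
$$

On $E_\pi$, the vector $z^\pi$ is the projection of $h$ on $\mathcal C$, and its active constraints determine $\pi$. So the events $E_\pi$ are disjoint.

Two kinds of transformation preserve the distribution of the data.

- Replace $G_i$ by $G_iD$ for all $i$ and $h$ by $Dh$, where $D$ is a diagonal sign matrix. This replaces $z^\pi,s$ by $Dz^\pi,Ds$. It leaves $\lambda_i$ and $G_iz^\pi$ unchanged.
- Replace $G_i$ by $O_iG_i$, where $O_i$ is orthogonal and preserves $V_{T_i}$. This applies $O_i$ to $\lambda_i\in V_{T_i}$ and to $G_iz^\pi\in V_{T_i}^\perp$. It leaves $z^\pi$ and $s$ unchanged.

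Neither affects whether $z^\pi$ is good. Averaging over independent, uniformly distributed $D,O_1,\dots,O_n$ gives

$$
P(E_\pi,\ z^\pi\text{ is good})=2^{-n}\prod_ip(T_i)\cdot P(z^\pi\text{ is good}). \tag{19}
$$

*Step 3: the weight of the admissible patterns.* The weights $2^{-n}\prod p(T_i)$ describe a uniformly distributed set $J$ and independent sets $T_i$ with distribution $p$.

The cone $Q$ lies between $\{\langle\bar e,u\rangle\le-\theta|u|\}$ and $\{\langle\bar e,u\rangle\le0\}$, so $p(\emptyset)=\frac12+O(\theta)$. For $T\neq\emptyset$, the cone $\Lambda_T$ has angular diameter $O(\theta)$, so $p(T)=O(\theta^{\#T-1})$. In particular, the probability that some $\#T_i\ge3$ is $O(n\theta^2)=o(1)$.

The variable $\#J-\sum\#T_i$ is a sum of independent bounded terms. Its mean is $O(n\theta)=o(\sqrt n)$ and its variance is $(\frac12+o(1))n$. By the central limit theorem it is positive with probability $\frac12+o(1)$. Also $\#J\ge n/3$ with probability tending to 1. Hence the admissible patterns have total weight $\frac12+o(1)$.

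*Step 4: $z^\pi$ is good.* It remains to show that $P(z^\pi\text{ is good})\to1$ uniformly over admissible $\pi$.

Given the $G_i$, the line spanned by $z^\pi$ is uniformly distributed in $L_\pi$. We may therefore replace it by the line cut out of $L_\pi$ by $\dim L_\pi-1$ independent Gaussian equations. Restricted to $J$, this line is the null space of a matrix of the form in Lemma 3.1, with $n/3\le r=\#J\le n$. That lemma, applied with $\varepsilon/2$, gives the first inequality in (18).

For the second, fix $i$ and omit the equations that come from $G_i$; there are at most two. The remaining equations define a subspace $L'$ of dimension at most 3, which contains our line and is independent of $G_i$.

The set $\{z\in L':\|z\|_\alpha=1\}$ lies in the Euclidean unit ball. So it contains an $n^{-3/\alpha-1}$-net with $O(n^{9/\alpha+3})$ points. At each net point, $G_iz$ is distributed as $g_{11}$, which has a bounded density in $\mathbb R^K$. Hence the probability that $|G_iz|\le2n^{-\varepsilon}$ for some $i$ and some point of the corresponding net is

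$$
O(n^{9/\alpha+4-\varepsilon K})=o(1).
$$

With probability $1-O(1/n)$ all $|g_{ik}|$ are at most $n^{3/\alpha}$, and then each $G_i$ has operator norm at most $n^{3/\alpha+1/2}$. Passing from the net to the whole set thus loses at most $n^{-1/2}\le n^{-\varepsilon}$. This proves the second inequality in (18).

Summing (19) over the admissible patterns now gives (16). □

## 4 The Case of Unequal Expectations

We return to the setting of Prékopa (1972), where the errors need not be symmetric or identically distributed. The result below assumes much less about the errors than his does, but it requires bounded expectations.

**Theorem 4.1.** *Let $m,n\to\infty$. Suppose that (3) holds and $|a^{(0)}_{ik}|\le L$. Suppose that for each size the $\xi_{ik}$ are independent with mean 0, and that all of them together form a uniformly integrable family. Then $v(A)-v(A^{(0)})\to0$ in probability. If in addition $\mu^{(0)}$ is bounded, then $\mu-\mu^{(0)}\to0$ in probability.*

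**Proof.** Fix $\delta>0$. Choose $K$ so that all the variables $\zeta_{ik}=|\xi_{ik}|1\{|\xi_{ik}|>K\}$ have mean at most $\delta$. By Hoeffding's inequality and (3), with probability tending to 1,

$$
\sum_kx_k^{(0)}\xi_{ik}1\{|\xi_{ik}|\le K\}\le2\delta\qquad\text{for all }i. \tag{20}
$$

Let $D_i$ be the least number of terms whose removal reduces $\sum_k\zeta_{ik}$ to at most $4\delta n$. The weak law for independent, uniformly integrable variables gives $\max_iP(D_i\ge1)\to0$.

For an integer $j\ge1$, put $\tau=\delta n/j$ and $X=\sum_k\min\{\zeta_{ik}/\tau,1\}$. Then $Ee^X\le e^{(e-1)j}$, so $P(X>4j)\le e^{-j}$. If $X\le4j$, then at most $4j$ terms exceed $\tau$, and the others sum to at most $4\delta n$. Hence $P(D_i>4j)\le e^{-j}$. The two estimates together imply $\max_iED_i\to0$.

Form $z$ from $x^{(0)}$ by setting $z_k=0$ whenever the $k$th term is removed in some row. The lost mass $\gamma$ is at most $(L/n)\sum_iD_i$, so $\gamma\to0$ in probability. On the event (20),

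$$
(Az)_i\le v(A^{(0)})+(L+K)\gamma+2\delta+4L\delta\qquad\text{for all }i.
$$

The strategy $z/(1-\gamma)$ shows that $v(A)\le v(A^{(0)})+(3+4L)\delta$ with probability tending to 1. The same argument for $-A^T$ gives the opposite bound. The last assertion follows by taking reciprocals. □

Here the order 1 cannot be lowered, even for i.i.d. symmetric errors with the center in place of the expectation. The Cauchy distribution has all moments of order less than 1. By Theorem 2.1, if $m/n\to\rho$, then $v\to F^{-1}(\rho/(1+\rho))$ in probability. This differs from the center unless $\rho=1$.

## 5 An Illustrative Example

Suppose that all true coefficients equal $a>0$, so that $\mu^{(0)}=1/a$. Each is estimated by the mean of $N_{ik}$ independent observations. With the tolerances in the example of Prékopa and Hou (2003), the sample sizes must ensure

$$
P(v\le1.1a)\ge0.9,\qquad P(v\ge0.9a)\ge0.9. \tag{21}
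$$

Let the observation errors be Cauchy with scale $0.1a$. The sample means then have the same distribution for all $N_{ik}$, and $F(1.1a)=\frac34$. Formula (5) gives the following values.

| $m\times n$ | $1\times1$ | $2\times2$ | $3\times3$ | $4\times4$ | $10\times4$ |
|---|---|---|---|---|---|
| $P(v\le1.1a)$ | 0.750 | 0.844 | 0.896 | 0.929 | 0.584 |

Table 5.1

For square problems the two probabilities in (21) are equal. One observation per coefficient therefore suffices in the $4\times4$ case. In the other four cases no sample sizes suffice.

Next let $m=n$ and $N_{ik}=N$, and let the errors be $\sigma$ times the stable variable of Section 3. By (12), the interval with endpoints

$$
v\pm\frac{c\,\sigma N^{1/\alpha-1}}{\sqrt{2n}\,f_\alpha\big(\|x\|_\alpha^{-1}+\|y\|_\alpha^{-1}\big)}
$$

covers $1/\mu^{(0)}$ with probability tending to $2\Phi(c)-1$, where $\Phi$ is the standard normal distribution function. The vectors $x,y$ here come from the estimated problem, so they are observable. This statement relies on the true coefficients being equal.

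## 6 Application in Game Theory

For a zero-sum game with i.i.d. Cauchy payoffs, Theorem 2.1 gives the joint distribution of the value and the number of pure strategies in use. The latter is hypergeometric with mean $mn/(m+n-1)$.

Two classical formulas serve as checks. At the center of $F$, (5) reduces to the formula of Cover (1966). For $r=1$, (6) gives the probability $m!\,n!/(m+n-1)!$ of a pure saddle point, found by Goldman (1957). At the other extreme, an $n\times n$ Cauchy game is completely mixed with probability exactly $1/\binom{2n-1}{n}$.

For square games with any continuous symmetric distribution of i.i.d. payoffs, Lemma 2.2 and (8) show that each player uses $n/2+O_P(\sqrt n)$ pure strategies. With the stable payoffs of Section 3, the game is asymptotically fair when $\alpha>2/3$. When $\alpha<2/3$, it favors one of the players by an amount tending to infinity. At $\alpha=2/3$ we have shown that $v$ is bounded in probability and that $|v|=n^{o(1)}$, but not whether $v$ tends to 0.

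## References

[1] Aggarwal, A., P. Lopatto and H.-T. Yau. 2021. GOE Statistics for Lévy Matrices. *Journal of the European Mathematical Society* **23**, 3707-3800.

[2] Bohnenblust, H. F., S. Karlin and L. S. Shapley. 1950. Solutions of Discrete, Two-Person Games. *Contributions to the Theory of Games I*, 51-72.

[3] Campi, M. C. and S. Garatti. 2008. The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs. *SIAM Journal on Optimization* **19**, 1211-1230.

[4] Campi, M. C. and S. Garatti. 2018. Wait-and-Judge Scenario Optimization. *Mathematical Programming* **167**, 155-189.

[5] Cohen, J. E. and C. M. Newman. 1989. Host-Parasite Relations and Random Zero-Sum Games: The Stabilizing Effect of Strategy Diversification. *The American Naturalist* **133**, 533-552.

[6] Cosson, R. and L. Massoulié. 2026. The Value of Random Zero-Sum Games. arXiv:2601.07759.

[7] Cover, T. M. 1966. The Probability that a Random Game is Unfair. *Annals of Mathematical Statistics* **37**, 1796-1799.

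[8] Garatti, S. and M. C. Campi. 2022. Risk and Complexity in Scenario Optimization. *Mathematical Programming* **191**, 243-279.

[9] Goldman, A. J. 1957. The Probability of a Saddlepoint. *American Mathematical Monthly* **64**, 729-730.

[10] Kabe, D. G. 1983. Laws of Large Numbers for Random Payoff Games. *The Journal of the Industrial Mathematics Society* **33**, 73-86.

[11] Klivans, C. J. and E. Swartz. 2011. Projection Volumes of Hyperplane Arrangements. *Discrete and Computational Geometry* **46**, 417-426.

[12] Kuhn, H. W. and R. E. Quandt. 1963. An Experimental Study of the Simplex Method. *Proceedings of Symposia in Applied Mathematics* **15**, 107-124.

[13] Ledoux, M. and M. Talagrand. 1991. *Probability in Banach Spaces.* Springer, Berlin.

[14] Prékopa, A. 1972. Laws of Large Numbers for Random Linear Programs. *Mathematical Systems Theory* **6**, 277-288.

[15] Prékopa, A. and X. Hou. 2003. A Data Mining Problem in Stochastic Programming. DIMACS Technical Report 2003-06.

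[16] Zhou, H. 2026. Equilibrium Fluctuations and Exact Ties in Random Matrix Games. arXiv:2611.38719.
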